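# Definability of Fixpoint Properties in Generalized Possibilistic CTL over Finite Structures Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ma translated threshold statements about generalized possibilistic computation tree logic (GPoCTL) into possibilistic CTL (PoCTL), and computed the always operator of GPoCTL as a fixpoint. We study the two converse questions. First, it is decidable whether a formula of the possibilistic μ-calculus has the same values as some GPoCTL formula, either on all finite generalized possibilistic Kripke structures or on all finite normal ones. Second, given a PoCTL formula and a one-sided rational threshold, it is decidable whether the formula is equivalent, on finite normal structures, to the statement that some GPoCTL formula meets that threshold. In both cases a GPoCTL formula is computed when one exists. The nesting of possibility, necessity and negation is unrestricted. An example shows that a possibility measure can have all its cuts in PoCTL and still lie outside GPoCTL.

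**Keywords:** Model checking; possibility theory; generalized possibilistic computation tree logic; μ-calculus; definability; separation.

## 1. Introduction

A model checker can verify only what its specification language can state. Computation tree logic (CTL) is easy to read and to check, but many requirements arise as fixpoint equations or in richer logics. The *definability problem* asks whether such a requirement can be rewritten in the simpler language.

The same problem arises for systems with possibilistic uncertainty. PoCTL [2] is a two-valued logic whose operators compare possibilities with thresholds. GPoCTL, introduced by Li and Ma [1], has no thresholds and takes values in $[0,1]$. They showed that, on normal structures, a statement "the value of $\Phi$ lies in $J$" is expressible in PoCTL [1, Theorem 6.1]. They also identified $Po(\square\Phi)$ with a greatest fixpoint [1, Proposition 5.2]. Which PoCTL formulae, and which fixpoints, come from GPoCTL in this way? Satisfiability and axiomatization of PoCTL have since been studied [3], but these questions do not seem to have been raised.

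The decision procedures we know in the Boolean setting restrict either the target logic or the input. For μ-calculus inputs, definability and separability in modal logic are decidable [4, 5]. On finite trees, so is definability with the operators EX and EF [6]. For linear-time inputs, definability in the universal fragment of CTL is decidable [7, 8], and the common fragment of LTL and CTL with past was recently decided [9]. For three-valued models [10], Godefroid and Huth [11] showed that the most precise three-valued reading of a CTL formula need not be expressible in CTL. We know of no decision procedure for definability in the whole of CTL, whether two-valued or many-valued.

We give such a procedure for the whole of GPoCTL over finite structures. Theorem 7.1 treats arbitrary possibilistic fixpoint formulae. Theorem 7.2 treats PoCTL formulae and one-sided rational thresholds.

The proof depends on intermediate degrees. At a threshold above $1/2$, a transition of degree $1/2$ is seen by necessity but not by possibility. The universal and existential parts of a model can therefore be varied separately. This is impossible in a Boolean model, and our results do not decide definability in ordinary CTL.

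Several tools come from earlier work. The reduction to cuts is standard [1, 12]. Enlarging a model to falsify universal formulae is the idea behind the maximal models of [13]. The reduction of definability to boundedness follows Colcombet and Löding [14], and general boundedness theorems appear in [16]. Lemma 5.2 adapts Bojańczyk's limitedness game [15]. Summarizing part of a play by a set of outcomes comes from Walukiewicz [17]. The new steps are a normal form for consequences that mix the two quantifiers (Proposition 4.1), and the proof that a computable finite set of existential consequences suffices (Lemma 6.2).

Section 2 recalls the logics and the facts we use about automata. Section 3 describes cuts, and Section 4 gives the normal form. Section 5 introduces two games, which Section 6 uses to solve a separation problem. Section 7 derives the definability theorems. Section 8 gives an example, and Section 9 concludes.

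## 2. Preliminaries

### 2.1. Generalized possibilistic Kripke structures and GPoCTL

Fix a finite set $AP$ of atomic propositions. Initial distributions play no role and are omitted.

**Definition 2.1** [1]. A finite *generalized possibilistic Kripke structure* (GPKS) is a triple $M=(S,P,L)$, with $S$ finite, $P:S\times S\to[0,1]$ and $L:S\times AP\to[0,1]$. It is *normal*, or a *PKS*, if $L$ is $\{0,1\}$-valued and every state has an outgoing transition of degree $1$.

The *weight* of a sequence $\pi=s_0s_1\cdots$ is $\bigwedge_iP(s_i,s_{i+1})$. The largest weight of a sequence starting at $s$ is denoted by $r_P(s)$.

**Definition 2.2** [1]. GPoCTL has the grammar
$$\Phi::=true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po(\varphi),\qquad \varphi::=\bigcirc\Phi\mid\Phi\sqcup\Phi\mid\Phi\sqcup^{\le n}\Phi\mid\square\Phi .$$
Here $\|a\|(s)=L(s,a)$, negation is $1-x$, and conjunction is minimum. On $\pi$, the formulae $\bigcirc\Phi$, $\Phi\sqcup\Psi$ and $\square\Phi$ have the values
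$$\|\Phi\|(s_1),\qquad \bigvee_j\Big(\|\Psi\|(s_j)\wedge\bigwedge_{i<j}\|\Phi\|(s_i)\Big),\qquad\bigwedge_i\|\Phi\|(s_i),$$
and $\sqcup^{\le n}$ restricts $j$ to $j\le n$. The value $\|Po(\varphi)\|(s)$ is the maximum, over $\pi$ starting at $s$, of the minimum of the weight of $\pi$ and the value of $\varphi$ on $\pi$.

The path values in [1] also contain transition degrees, which the weight absorbs. We write $\lozenge\Phi=true\sqcup\Phi$, $Ne(\bigcirc\Phi)=\neg Po(\bigcirc\neg\Phi)$ and $Ne(\square\Phi)=\neg Po(\lozenge\neg\Phi)$. For an interval $J$, the *cut* $\Phi_J$ holds at $s$ if $\|\Phi\|(s)\in J$.

PoCTL is the two-valued logic on PKSs in which $Po(\varphi)$ is replaced by $Po_J(\varphi)$, for intervals $J$ with rational bounds. This formula holds at $s$ if the largest weight of a path from $s$ satisfying $\varphi$ lies in $J$, the empty maximum being $0$. As in [1, Section 6], we allow $\square$ in PoCTL.

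### 2.2. Possibilistic fixpoint formulae

**Definition 2.3.** The *possibilistic μ-calculus* has the grammar
$$F::=true\mid a\mid z\mid\neg F\mid F\wedge F\mid Po(\bigcirc F)\mid\mu z.F .$$
In $\mu z.F$, the variable $z$ occurs under an even number of negations, and the value is the least fixpoint in $[0,1]^S$. A *fixpoint formula* is a closed formula of this calculus.

### 2.3. Automata and games

A *structure* is a directed multigraph whose states carry sets of atoms and whose edges carry types from a finite set. A *μ-formula* is a formula of the ordinary modal μ-calculus, with one modality for each type.

An *automaton* has a finite set of states, some of them initial. Each state $q$ has a set $\lambda(q)$ of atoms, a priority in $\mathbb N$, and a set of *requirements* $(e,Q)$, where $e$ is a type and $Q$ is a set of states. A *run* is a tree with typed edges and state-labelled nodes such that:

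- each requirement $(e,Q)$ of a node is *met* by some child, meaning that the edge has type $e$ and the child has its state in $Q$;
- each child meets some requirement of its parent;
- on each infinite branch, the largest priority occurring infinitely often is even (the *parity condition*).

A *$q$-run* is a run with root state $q$. We regard a run as a structure labelled by $\lambda$, and evaluate formulae at its root. We use three standard facts.

**(F1)** Satisfiability of μ-formulae is decidable, and every satisfiable μ-formula has a finite model [18].

**(F2)** From a μ-formula one can compute an automaton such that a pointed structure satisfies the formula iff it is bisimilar to a $q$-run with $q$ initial [19]. Our states are the transitions of the automata in [19]. After deleting useless states, we may assume that every state has a run.

**(F3)** A game on a finite graph with an ω-regular winning condition is determined, its winner is computable, and the winner has a finite-memory strategy. Every ω-regular condition has a computable deterministic parity automaton [20, 21].

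## 3. Cuts of generalized possibilistic Kripke structures

We use the edge types $1$, $2$ and $12$. A *1-edge* has type $1$ or $12$, and a *2-edge* has type $2$ or $12$. An *$i$-path* consists of $i$-edges. A μ-formula is *plain* if it uses only the modalities $\langle i\rangle$ and $[i]$ over all $i$-edges, for $i=1,2$.

**Definition 3.1.** *Split formulae* are built from $true$, $false$ and atoms by $\wedge$, $\vee$ and the following four operators. At a state $s_0$:

- $\mathsf{EU}(\varphi,\psi)$ holds if some 1-path $s_0\cdots s_n$, $n\ge1$, has $\varphi$ true at $s_1,\dots,s_{n-1}$ and $\psi$ true at $s_n$;
- $\mathsf{EG}(\varphi)$ holds if some infinite 1-path has $\varphi$ true at $s_1,s_2,\dots$;
- $\mathsf{AR}(\varphi,\psi)$ holds if no 2-path $s_0\cdots s_n$, $n\ge1$, has $\varphi$ false at $s_1,\dots,s_{n-1}$ and $\psi$ false at $s_n$;
- $\mathsf{AF}(\varphi)$ holds if no infinite 2-path has $\varphi$ false at $s_1,s_2,\dots$.

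A split formula is *existential* if it contains neither $\mathsf{AR}$ nor $\mathsf{AF}$.

Note that the four operators do not test their arguments at position $0$. Every split formula is equivalent to a plain μ-formula. Induction on formulae gives the following lemma.

**Lemma 3.1.** *A split formula that is true at a state remains true if more atoms are made true, more pairs are joined by 1-edges, or fewer pairs are joined by 2-edges.*

Split formulae over the atoms $a,\bar a$, for $a\in AP$, can also be read as GPoCTL formulae. Put $\bar a=\neg a$ and
$$\mathsf{EU}(\Phi,\Psi)=Po(\bigcirc Po(\Phi\sqcup\Psi)),\qquad \mathsf{EG}(\Phi)=Po(\bigcirc Po(\square\Phi)),$$
$$\mathsf{AR}(\Phi,\Psi)=\neg\mathsf{EU}(\neg\Phi,\neg\Psi),\qquad \mathsf{AF}(\Phi)=\neg\mathsf{EG}(\neg\Phi).$$
Conversely, every GPoCTL formula is equivalent to a split formula. With $r=\mathsf{EG}(true)$, whose value is $r_P$, we have
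$$Po(\bigcirc\Phi)=\mathsf{EU}(false,\Phi),\qquad Po(\square\Phi)=\Phi\wedge\mathsf{EG}(\Phi),$$
$$Po(\Phi\sqcup\Psi)=(\Psi\wedge r)\vee(\Phi\wedge\mathsf{EU}(\Phi,\Psi)).$$
Bounded until unfolds into next operators, and negations move inwards by duality.

Call $M$ *trim* if $P(s,t)\le r_P(t)$ for all $s,t$. Equivalently, every transition can be followed by one of at least the same degree. Every PKS is trim. Replacing $P(s,t)$ by $P(s,t)\wedge r_P(t)$ makes any GPKS trim. It changes no weight, and hence no value of a GPoCTL or fixpoint formula.

An *upper interval* is an interval $J\subseteq[0,1]$ with $1\in J$ and $0\notin J$. It defines a structure $M_J$ on $S$:

- $s,t$ are joined by a 1-edge iff $P(s,t)\in J$, and by a 2-edge iff $1-P(s,t)\notin J$; the type is $12$ when both hold;
- $a$ is true at $s$ iff $L(s,a)\in J$, and $\bar a$ is true iff $1-L(s,a)\in J$.

**Proposition 3.1.** *Let $M$ be finite and trim, and let $J$ be an upper interval.*

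1. *For a split formula $\varphi$, we have $\|\varphi\|(s)\in J$ iff $M_J,s\models\varphi$.*
2. *From a fixpoint formula $F$ one can compute a plain μ-formula $F^c$, independent of $M$ and $J$, such that $\|F\|(s)\in J$ iff $M_J,s\models F^c$.*

*Proof.* By trimness, every finite path with at least one transition extends to an infinite one of the same weight. Thus $\|Po(\bigcirc F)\|(s)=\bigvee_tP(s,t)\wedge\|F\|(t)$, and $\mathsf{EU}$ is likewise a maximum over finite paths.

All values lie in a finite set, and the indicator function of $J$ preserves minima and maxima. This gives (1) by induction. For (2), move negations inwards, and replace $Po(\bigcirc\cdot)$, $Ne(\bigcirc\cdot)$ and $\neg a$ by $\langle1\rangle$, $[2]$ and $\bar a$. The same induction applies, since each fixpoint is reached after finitely many iterations. ∎

Let $\mathcal K$ be either the class of finite GPKSs or the class of finite PKSs. Let $\mathcal K_3$ consist of its trim members with all degrees in $\{0,\frac12,1\}$. For $N\in\mathcal K_3$, put $N^+=N_{[1,1]}$ and $N^-=N_{[1/2,1]}$.

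**Proposition 3.2.** *Let $M\in\mathcal K$ be trim and let $J$ be an upper interval. There is $N\in\mathcal K_3$ such that $M_J=N^+$ if $\frac12\notin J$, and $M_J=N^-$ if $\frac12\in J$. Hence GPoCTL or fixpoint formulae that agree on $\mathcal K_3$ agree on $\mathcal K$.*

*Proof.* If $\frac12\notin J$, round a degree $x$ to $1$ when $x\in J$, and to $0$ when $1-x\in J$. If $\frac12\in J$, round $x$ to $0$ when $x\notin J$, and to $1$ when $1-x\notin J$. Round all other degrees to $\frac12$. Rounding is monotone and fixes $0$ and $1$, so it preserves trimness and normality. The last claim follows from Proposition 3.1. ∎

## 4. A normal form for split consequences

Let $A$ be a finite set of indices. Introduce a new atom $X_p$, called a *variable*, for each $p\in A$, and write $X_Z=\bigvee_{p\in Z}X_p$. From now on, existential formulae contain no atoms other than variables, unless we substitute into them.

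Such a formula is *guarded* if every variable lies under a temporal operator. Let $\psi^{(p)}$ be the guarded formula obtained from $\psi$ by replacing unguarded occurrences of $X_p$ by $true$, and other unguarded variables by $false$. Then $X_p\wedge\psi^{(p)}$ implies $\psi$.

**Definition 4.1.** A *system* assigns to each $p\in A$:

- a propositional formula $\kappa_p$ over the original atoms;
- a set $U_p$ of formulae of the forms $\mathsf{AR}(X_Z,X_{Z'})$ and $\mathsf{AF}(X_Z)$;
- a guarded existential formula $\gamma_p$.

Its *approximants* are
$$\theta^0_p=\kappa_p,\qquad\theta^{k+1}_p=\kappa_p\wedge\Big(\gamma_p\wedge\bigwedge U_p\Big)[\theta^k],$$
where $[\theta^k]$ substitutes $\theta^k_{p'}$ for each $X_{p'}$.

Approximants become stronger when $k$ grows and when conjuncts are added to the $\gamma_p$.

Now let $\mathcal A$ be an automaton with state set $A$ that uses only the types $1$ and $2$. In a run, let $X_p$ be true exactly at the nodes with state $p$. A formula is *$p$-valid* if it holds in all $p$-runs, and $\mathrm{Val}(\varphi)$ is the set of those $p$ for which $\varphi$ is $p$-valid. An existential formula $\psi$ is $p$-valid iff $\psi^{(p)}$ is.

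Write $p\to p'$ if $p'\in Q$ for some requirement $(2,Q)$ of $p$. We associate systems with $\mathcal A$ as follows.

- Put $\kappa_p=\bigwedge\lambda(p)$.
- Put $\mathsf{AR}(X_Z,X_{Z'})$ in $U_p$ iff there is no sequence $p\to p_1\to\dots\to p_n$, $n\ge 1$, with $p_1,\dots,p_{n-1}\notin Z$ and $p_n\notin Z'$.
- Put $\mathsf{AF}(X_Z)$ in $U_p$ iff there is no infinite sequence $p\to p_1\to\cdots$ that satisfies the parity condition and has all $p_i\notin Z$.

The sets $U_p$ are computable, and their members are $p$-valid. Only $\gamma=(\gamma_p)$ remains to be chosen. Call it *sound* if each $\gamma_p$ is $p$-valid.

**Proposition 4.1.**

1. *If $\gamma$ is sound, every $\theta^k_p$ is $p$-valid.*
2. *For every split formula $\varphi$ over the original atoms, there are a sound $\gamma$ and a number $k$ such that $\theta^k_p$ implies $\varphi$, in all structures, for each $p\in\mathrm{Val}(\varphi)$.*

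*Proof.* Part (1) follows by induction on $k$, since subtrees of runs are runs.

For (2) we use *grafting*. If $p\to p'$, a $p'$-run may be attached by a new edge of type $2$ to a node with state $p$. Doing this at any number of nodes of a given run produces a run. By Lemma 3.1, formulae that were false at the old nodes remain false.

We argue by induction on $\varphi$. Finitely many induction hypotheses can be combined by conjoining their $\gamma$'s and taking the largest $k$.

*Case 1: $\varphi$ is an atom.* Then $\kappa_p$ implies $\varphi$ for each $p\in\mathrm{Val}(\varphi)$.

*Case 2: $\varphi=\mathsf{AR}(\varphi_1,\varphi_2)$.* Let $p\in\mathrm{Val}(\varphi)$ and $Z_i=\mathrm{Val}(\varphi_i)$. We claim that $\mathsf{AR}(X_{Z_1},X_{Z_2})\in U_p$.

Otherwise, take an offending sequence $p=p_0\to\dots\to p_n$. Choose $p_i$-runs $t_i$ such that $t_i$ falsifies $\varphi_1$ for $0<i<n$, and $t_n$ falsifies $\varphi_2$. Graft each $t_{i+1}$ onto the root of $t_i$. The result is a $p$-run that falsifies $\varphi$, a contradiction.

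With $\gamma,k$ given by the induction hypotheses, the claim shows that $\theta_p^{k+1}$ implies $\varphi$.

*Case 3: $\varphi=\mathsf{AF}(\varphi_1)$.* Argue as in Case 2 with an infinite sequence. Every infinite branch of the grafted tree either ends inside some $t_i$ or follows the sequence. Both kinds satisfy the parity condition, so the tree is a run.

*Case 4: all other formulae.* Write $\varphi=\psi(\beta_1,\dots,\beta_m)$, where $\psi$ is existential and each $\beta_i$ is a proper subformula of one of the first three kinds. Put
$$\psi'=\psi(X_{\mathrm{Val}(\beta_1)},\dots,X_{\mathrm{Val}(\beta_m)}).$$
We claim that $\psi'$ is $p$-valid for each $p\in\mathrm{Val}(\varphi)$.

Let $t$ be a $p$-run. Consider a node $v$ of $t$ and a non-atomic $\beta_i$ such that the state $p'$ of $v$ is not in $\mathrm{Val}(\beta_i)$. Choose a $p'$-run that falsifies $\beta_i$, and graft onto $v$ the subtrees at the 2-children of its root. The main operator of $\beta_i$ does not test the current node, so $\beta_i$ is now false at $v$. Do this for all such $v$ and $i$.

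In the resulting run, $\beta_i$ implies $X_{\mathrm{Val}(\beta_i)}$ at every node of $t$; for atoms this is automatic. The run satisfies $\varphi$, and all 1-paths from its root stay in $t$. Hence $t$ satisfies $\psi'$, proving the claim.

Take $\gamma,k$ from the induction hypotheses, and add the conjunct $(\psi')^{(p)}$ to $\gamma_p$ for each $p\in\mathrm{Val}(\varphi)$. Then $\theta^{k+1}_p$ implies $\theta^k_p\wedge(\psi')^{(p)}[\theta^k]$. This implies $\psi'[\theta^k]$, and therefore $\varphi$. ∎

## 5. Games for the approximants

Fix an arbitrary system, an automaton $\mathcal B$ that may use all three types, an index $p_0$ and a state $q_0$ of $\mathcal B$. We ask whether every $\theta^k_{p_0}$ holds in some $q_0$-run.

An index $p$ *fits* a state $q$ if $\lambda(q)$ satisfies $\kappa_p$. We assume that $p_0$ fits $q_0$, since otherwise the answer is negative already for $k=0$.

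### 5.1. The game with a bound

Builder constructs a run, and Spoiler explores one of its branches. Put $U=\bigcup_pU_p$. The set of *modes* is $V=A\cup U\cup\{*,\bot\}$. A mode records an obligation: $*$ stands for an existential formula being verified, and $\bot$ stands for failure.

A *reply* $\tau$ at a state $q'$ assigns to each $\alpha\in U$ either $\{\bot\}$ or

- a set $\{m\}$ with $m\in Z\cup\{\alpha\}$, if $\alpha=\mathsf{AF}(X_Z)$;
- a set $\{m,p'\}$ with $m\in Z\cup\{\alpha\}$ and $p'\in Z'$, if $\alpha=\mathsf{AR}(X_Z,X_{Z'})$.

Every index named in the reply must fit $q'$.

The positions are the *free positions* $q$, the *task positions* $(q,Y,\psi)$ with $Y\subseteq A$ and $\psi$ existential, and an *idle position* that loops forever. Play starts at $q_0$.

1. At $q$, Spoiler may name a requirement $(e,Q)$ of $q$. Builder makes a *step*: she chooses $q'\in Q$ and a reply at $q'$. Play moves to $q'$.
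2. At $q$, Spoiler may instead name an index $p$. Builder either *concedes*, and play becomes idle, or *launches a pursuit*, and play moves to $(q,\{p\},\gamma_p)$.
3. At a task, Builder resolves disjunctions and Spoiler resolves conjunctions. At $true$, or at $X_p$ with $p\in Y$, play becomes idle. At $false$, or at $X_p$ with $p\notin Y$, Builder loses.
4. At a task $\psi=\mathsf{EU}(\psi_1,\psi_2)$ or $\psi=\mathsf{EG}(\psi_1)$, Builder makes a step. She chooses a requirement $(e,Q)$ of $q$ with $e\in\{1,12\}$, a state $q'\in Q$, a reply at $q'$, and a set $Y'$ of indices that fit $q'$. She loses if she cannot. Spoiler then either ends the pursuit by moving to $q'$, or moves to $(q',Y',\psi^+)$. Here $\psi^+=\psi_2\vee(\psi_1\wedge\psi)$ for $\mathsf{EU}$, and $\psi^+=\psi_1\wedge\psi$ for $\mathsf{EG}$.

Only finitely many positions are reachable, and Spoiler always has a move.

Every step, launch, concession and idle loop emits a *slice*. This is a set of arcs $(m,c,m')$ between modes, with cost $c\in\{0,1\}$. Every slice contains $(\bot,0,\bot)$. Its other arcs are given by all applicable rows below.

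| Move | Arcs |
|---|---|
| step with $e\in\{2,12\}$ and reply $\tau$ | $(\alpha,0,m)$ and $(p,1,m)$, for $p\in A$, $\alpha\in U_p$, $m\in\tau(\alpha)$ |
| step in a pursuit | $(*,0,*)$, and $(*,0,p)$ for $p\in Y'$ |
| launch for $p$ | $(p,1,*)$, and $(m,0,m)$ for all $m\ne *$ |
| concession for $p$ | $(p,1,\bot)$ |

A *thread* starts in mode $p_0$ and follows one arc from each successive slice. Its *cost* is the sum of the costs of its arcs. An infinite thread is *bad* if its cost is finite and it eventually stays in $\bot$ or in one $\mathsf{AF}$-mode.

An infinite play is *proper* if it does not end in a pursuit that repeats one $\mathsf{EU}$-task forever, and if the states chosen in its steps, when infinitely many, satisfy the parity condition. Builder wins a play of the game $G^k_\gamma$ if it is infinite and proper and has no bad thread of cost at most $k$.

**Lemma 5.1.** *Builder wins $G^k_\gamma$ iff some $q_0$-run satisfies $\theta^k_{p_0}$.*

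*Proof.* **From a run to a strategy.** For $0\le j\le k$, put $p^j=\theta^j_p$, $\alpha^j=\alpha[\theta^j]$ and $\bot^j=false$. Builder keeps a current node $v$ of the run and moves to a child $v'$ at each step. She maintains the invariant
$$\text{if a thread of cost }c\le k\text{ currently ends in }m\ne *,\text{ then }v\models m^{k-c}.\tag{I}$$

When Spoiler names a requirement, she moves to a child that meets it.

When he names $p$, she takes the largest $j\le k$ with $v\models\gamma_p[\theta^j]$, and concedes if there is none. If a thread of cost $c<k$ ends in $p$, then (I) shows that $j$ exists and $j\ge k-c-1$. During the pursuit she keeps the task true under $[\theta^j]$, and chooses $Y'=\{p':v'\models\theta^j_{p'}\}$. For an $\mathsf{EU}$-task she follows a shortest witness and selects $\psi_2$ as soon as it is true. Thus she never loses at a task, and both concessions and arcs leaving $*$ respect (I).

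Along an edge of type $1$, any reply will do. Along a 2-edge, she takes for each $\alpha$ the largest $i\le k$ with $v\models\alpha^i$, and replies $\{\bot\}$ if there is none. Otherwise, let $X_Z$ be the first argument of $\alpha$. She names some $p\in Z$ with $v'\models\theta^i_p$ if possible. If not, then $v'\models\alpha^i$, and she names $\alpha$. For $\alpha=\mathsf{AR}(X_Z,X_{Z'})$ she also names some $p'\in Z'$ with $v'\models\theta^i_{p'}$, which exists because $v\models\alpha^i$. Each named mode $m$ satisfies $v'\models m^i$, so the maximality of $i$ preserves (I).

The play is proper, and by (I) no thread of cost at most $k$ reaches $\bot$. Suppose such a thread stays forever in $\alpha=\mathsf{AF}(X_Z)$. Then the play eventually follows an infinite 2-path along which Builder always names $\alpha$. The number $i$ that she uses never decreases there, so it is eventually constant. The rest of the path then contradicts $\alpha^i$. Hence she wins.

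**From a strategy to a run.** Fix a winning strategy. Take as nodes the empty history and all histories, consistent with the strategy, that end in a step. Order them by prefix, and read the edge type and the state from the last step.

At each node, Spoiler can go to the free position and name any requirement. Every infinite branch is a proper play. So this tree is a $q_0$-run.

Let $d(v,m)$ be the least cost of a thread that ends in $m$ at the end of the history $v$. Every history extends to an infinite play consistent with the strategy, so $d(v,\bot)>k$. We prove by induction on $j\le k$ that
$$d(v,p)\le k-j\quad\text{implies}\quad v\models\theta^j_p .$$
For $j=0$ this holds because threads reach only indices that fit. Assume it for $j$, and let $d(v,p)\le k-j-1$.

Take $\alpha\in U_p$, with first argument $X_Z$. Consider a 2-path $v,v_1,\dots,v_n$ on which $X_Z[\theta^j]$ is false at $v_1,\dots,v_{n-1}$. Launches preserve all modes other than $*$. By induction on $i$, each mode $m$ in the reply to $\alpha$ at $v_i$ has $d(v_i,m)\le k-j$. Indeed, for $i<n$ this bound excludes both $\bot$ and the members of $Z$, so the reply contains $\alpha$ and the thread continues at no cost.

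If $\alpha=\mathsf{AR}(X_Z,X_{Z'})$, the reply at $v_n$ shows that $X_{Z'}[\theta^j]$ holds there. If $\alpha=\mathsf{AF}(X_Z)$, an infinite path of this kind would carry a bad thread of cost at most $k$. In both cases $v\models\alpha[\theta^j]$.

Now let Spoiler name $p$ at $v$. Conceding would lose, so Builder launches a pursuit. Throughout it, some thread of cost at most $k-j$ is in $*$. Hence $\theta^j_{p'}$ holds at the new node whenever $p'\in Y'$.

By induction on the subformulae of $\gamma_p$, each task reached in this pursuit is true at its node under $[\theta^j]$. For a temporal task $\psi$, let Spoiler keep selecting $\psi$. This traces a 1-path, and $\psi_1$ holds wherever he could have selected it instead. In the $\mathsf{EU}$ case, properness forces Builder to select $\psi_2$ eventually. Thus $v\models\gamma_p[\theta^j]$, and so $v\models\theta^{j+1}_p$.

At the root, $p_0$ has cost $0$, which gives $\theta^k_{p_0}$. ∎

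### 5.2. The game without a bound

The game $G^\infty_\gamma$ has the same moves, except that after each slice Spoiler *marks* a subset of its arcs. A thread is *marked* if all its arcs are. Builder loses all finite plays. She wins an infinite play if

- some marked thread has infinite cost, or
- the play is proper and has no marked bad thread.

Record with each marked slice a priority and a bit. The priority is that of the new state for a step, and $0$ otherwise. The bit is $1$ exactly for steps at $\mathsf{EU}$-tasks. In an endless pursuit the temporal task is eventually constant. Thus a play is proper iff the recorded priorities satisfy the parity condition and the bit is $0$ infinitely often.

The winning condition is therefore an ω-regular condition on these records, and **it does not depend on $\gamma$**.

**Lemma 5.2.** *Builder wins $G^\infty_\gamma$ iff she wins $G^k_\gamma$ for every $k$.*

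*Proof.* Suppose she wins $G^\infty_\gamma$, and fix $k$. Let $d_i(m)$ be the least cost of a thread of length $i$ ending in $m$. She plays $G^k_\gamma$ by her winning strategy, imagining that Spoiler marks an arc $(m,c,m')$ of the $i$th slice exactly when
$$d_{i-1}(m)+c=d_i(m')\le k .$$
All marked threads then have cost at most $k$. So the play is proper and has no marked bad thread.

Suppose it had a bad thread $m_0m_1\cdots$ of cost at most $k$. After the last arc of cost $1$, the numbers $d_i(m_i)$ do not increase, so they are constant from some $i_0$ on. All later arcs of the thread are marked. A cheapest thread of length $i_0$ ending in $m_{i_0}$ is marked too. Joining the two gives a marked bad thread, a contradiction.

Conversely, suppose that Spoiler wins $G^\infty_\gamma$. Take a finite-memory winning strategy. Let $h$ be the number of pairs consisting of a position and a memory state, and put $k=h|V|$.

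Under this strategy no marked thread has cost above $k$. Otherwise, two of its arcs of cost $1$ would be followed by the same position, memory state and mode. Builder could repeat the intervening moves forever and win through a marked thread of infinite cost.

Every play under this strategy is therefore finite, or improper, or has a bad thread of cost at most $k$. So Spoiler wins $G^k_\gamma$. ∎

**Proposition 5.1.** *It is decidable whether every $\theta^k_{p_0}$ holds in some $q_0$-run. If not, a failing $k$ can be computed.*

*Proof.* Solve $G^\infty_\gamma$. If Spoiler wins, solve the ω-regular games $G^0_\gamma,G^1_\gamma,\dots$ until he wins one. ∎

## 6. Deciding separation

Proposition 5.1 handles one choice of $\gamma$, whereas Proposition 4.1 involves infinitely many. We now compute a single choice that suffices.

An *evaluation* on a finite set $C$ assigns a set $\langle\!\langle\psi\rangle\!\rangle\subseteq C$ to each existential formula. The values of $true$ and of the variables are arbitrary, and $false$ has value $\emptyset$. Conjunction and disjunction are intersection and union. The operators $\mathsf{EU}$ and $\mathsf{EG}$ are interpreted by monotone maps $f_U$ and $f_G$ on subsets of $C$.

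**Lemma 6.1.** *Given an automaton $\mathcal A$ as in Section 4, a state $p$, an evaluation on $C$ and $x\in C$, one can decide whether some $p$-valid existential formula $\psi$ has $x\notin\langle\!\langle\psi\rangle\!\rangle$. If so, one can compute such a formula.*

*Proof.* For $y\in C$, let $\eta^0_y$ be the disjunction of those formulae, among $true$ and the variables, whose value omits $y$. Write $\eta^k_D=\bigwedge_{y\in D}\eta^k_y$, and define
$$\eta^{k+1}_y=\eta^0_y\ \vee\bigvee_{D,D':\ y\notin f_U(C\setminus D,\,C\setminus D')}\mathsf{EU}(\eta^k_D,\eta^k_{D'})\ \vee\bigvee_{D:\ y\notin f_G(C\setminus D)}\mathsf{EG}(\eta^k_D).$$
Monotonicity and induction on $k$ give $y\notin\langle\!\langle\eta^k_y\rangle\!\rangle$.

Conversely, if $\psi$ has temporal depth at most $k$ and its value omits $y$, then $\psi$ implies $\eta^k_y$. This follows by induction on $\psi$. The atomic and Boolean cases are immediate. For $\mathsf{EU}(\psi_1,\psi_2)$, use the disjunct with $D=C\setminus\langle\!\langle\psi_1\rangle\!\rangle$ and $D'=C\setminus\langle\!\langle\psi_2\rangle\!\rangle$. The case of $\mathsf{EG}$ is the same with one argument.

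The required $\psi$ therefore exists iff some $\eta^k_x$ is $p$-valid.

Exchange the types $1$ and $2$ in $\mathcal A$, and label each state by its own variable. After this exchange, the formulae $\neg\eta^k_y$ are the approximants of a system with index set $C$. In it, $\kappa_y=\neg\eta^0_y$, $\gamma_y=true$, and $U_y$ consists of the duals of the temporal disjuncts above. Proposition 5.1 now decides the question and supplies $k$. ∎

Fix $\mathcal A$ and its systems as in Section 4, and fix $\mathcal B,p_0,q_0$ as in Section 5.

**Lemma 6.2.** *One can compute a sound $\gamma^*$ such that, if Builder wins $G^\infty_{\gamma^*}$, then she wins $G^\infty_\gamma$ for every sound $\gamma$.*

*Proof.* Let $\mathcal D$ be a deterministic parity automaton for the common winning condition of these games. During a pursuit, track the *configuration* $(q,Y,w,n)$. Here $w$ is the current state of $\mathcal D$, and $n$ is the largest priority of a state that $\mathcal D$ has entered since the launch was marked, initially $0$. When Spoiler ends the pursuit, its *outcome* is the current triple $(q,w,n)$. Configurations and outcomes form finite sets independent of $\gamma$.

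Let $H$ be a set of outcomes and let $\psi$ be existential. Define $\langle\!\langle\psi\rangle\!\rangle_H$ as the set of configurations from which Builder, given the task $\psi$, can ensure that one of the following happens:

- the pursuit ends with an outcome in $H$;
- play continues forever without reaching a free position, and $\mathcal D$ accepts.

This is a computable evaluation. The Boolean clauses follow from rule 3. The values of $true$ and of the variables depend only on $Y$ and on the idle continuation from $w$. For a temporal formula, solve the finite parity game in which the tasks $\psi_i$ are terminal, and are won by Builder exactly at the configurations in $\langle\!\langle\psi_i\rangle\!\rangle_H$. This is correct because the parity condition ignores finite prefixes. The winning region is a monotone function of these sets.

Apply Lemma 6.1 to every $p$, every $H$, and every configuration $x$ with $Y=\{p\}$. Whenever it returns a formula $\psi$, make $\psi^{(p)}$ a conjunct of $\gamma^*_p$. Then $\gamma^*$ is sound.

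At such an $x$, the variable $X_p$ behaves as $true$ and the other variables behave as $false$. So the value of $\psi^{(p)}$ also omits $x$. It follows that, for every sound $\gamma$ and all these $p,H,x$,
$$x\in\langle\!\langle\gamma^*_p\rangle\!\rangle_H\quad\text{implies}\quad x\in\langle\!\langle\gamma_p\rangle\!\rangle_H .\tag{1}$$

Let $\sigma$ be a winning strategy for Builder in $G^\infty_{\gamma^*}$. While playing $G^\infty_\gamma$, she keeps an auxiliary play consistent with $\sigma$, which has the same $q$ and $w$ at free positions. Requirement steps, concessions, launches and their marks are copied between the two plays. So is the idle continuation after a concession.

After a launch for $p$, both plays have the same configuration $x$. Let $H$ be the set of outcomes with which the auxiliary pursuit can end under $\sigma$. Since $\sigma$ wins, $x\in\langle\!\langle\gamma^*_p\rangle\!\rangle_H$. By (1), Builder has a strategy witnessing $x\in\langle\!\langle\gamma_p\rangle\!\rangle_H$, and she follows it.

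If play never returns to a free position, she wins. Otherwise the outcome lies in $H$, and she extends the auxiliary play by a pursuit with the same outcome.

If free positions occur infinitely often, the two runs of $\mathcal D$ divide into corresponding finite segments with equal largest priorities. The auxiliary run is accepting, so the real one is too. ∎

**Theorem 6.1.** *Given a plain μ-formula $\chi_1$ and an arbitrary μ-formula $\chi_2$, it is decidable whether some split formula is true in all models of $\chi_1$ and false in all models of $\chi_2$. If so, such a separator can be computed.*

*Proof.* Plain formulae cannot distinguish an edge of type $12$ from two parallel edges of types $1$ and $2$. So it suffices to consider models of $\chi_1$ with only those two types. By (F2), take an automaton $\mathcal A$ for these models and an automaton $\mathcal B$ for $\chi_2$, with initial sets $A_0$ and $B_0$.

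A separator exists iff, for each $p\in A_0$ and $q\in B_0$, some $p$-valid split formula $\varphi_{p,q}$ over the original atoms fails in all $q$-runs. Indeed, a separator serves for every pair, and conversely $\bigvee_p\bigwedge_q\varphi_{p,q}$ is a separator.

If $p$ does not fit $q$, take $\varphi_{p,q}=\kappa_p$. Otherwise, by Proposition 4.1, $\varphi_{p,q}$ exists iff some approximant $\theta^k_p$, for some sound $\gamma$, fails in all $q$-runs. By Lemmas 5.1 and 5.2, this means that Spoiler wins $G^\infty_\gamma$ for some sound $\gamma$. By Lemma 6.2, this holds iff he wins $G^\infty_{\gamma^*}$. That is decidable, and Proposition 5.1 supplies $k$. ∎

The procedure is summarized below.

> **Algorithm 1: Separation by a split formula**
>
> **Input:** a plain μ-formula $\chi_1$ and a μ-formula $\chi_2$.
>
> **Output:** a separator, or "none".
>
> 1. Compute $\mathcal A$, $\mathcal B$, and all $\kappa_p$ and $U_p$.
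> 2. For each $(p,q)\in A_0\times B_0$:
>    - If $p$ does not fit $q$, put $\varphi_{p,q}=\kappa_p$.
>    - Otherwise, compute $\gamma^*$ and solve $G^\infty_{\gamma^*}$. If Builder wins, return "none". If Spoiler wins, find $k$ such that he wins $G^k_{\gamma^*}$, and put $\varphi_{p,q}=\theta^k_p$.
> 3. Return $\bigvee_p\bigwedge_q\varphi_{p,q}$.

## 7. Definability in GPoCTL

A set $T$ of pairs $(N,s)$, with $N\in\mathcal K_3$, is *regular* if it is given by a plain μ-formula evaluated at $s$ in $N^+$.

**Proposition 7.1.** *Given regular sets $T$ and $T'$, one can decide each of the following questions, and compute a formula when the answer is positive.*

1. *Is there a GPoCTL formula with value $1$ on $T$ and value less than $1$ on $T'$?*
2. *Is there a GPoCTL formula with value $1$ on $T$ and value $0$ on $T'$?*

*Proof.* Let $\chi$ and $\chi'$ define $T$ and $T'$. Let $\rho$ be a plain formula stating that, throughout the reachable part of a structure:

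- $a$ and $\bar a$ are never both true;
- the target of an $i$-edge has an outgoing $i$-edge, for $i=1,2$;
- if $\mathcal K$ is the class of PKSs, one of $a,\bar a$ is true and each state has an outgoing 1-edge.

Up to parallel edges and unreachable states, the finite models of $\rho$ without edges of type $1$ are exactly the structures $N^+$ with $N\in\mathcal K_3$.

For a structure $K$, obtain $\hat K$ by changing type $1$ into type $12$. Obtain $\chi_1$ from $\chi\wedge\rho$ by replacing $\langle2\rangle\xi$ with $\langle1\rangle\xi\vee\langle2\rangle\xi$, and dually for $[2]$. Then $\chi_1$ is plain, and it holds in $K$ iff $\chi\wedge\rho$ holds in $\hat K$.

We claim that a split formula $\varphi$ has value $1$ on $T$ iff it holds in all models of $\chi_1$. For $(N,s)\in T$ we have $N^+,s\models\chi_1$, which gives one direction. For the other, (F1) allows us to consider only finite models $K$ of $\chi_1$. The structure $\hat K$ represents a member of $T$, so it satisfies $\varphi$. Since $K$ has the same 1-edges and fewer 2-edges, it satisfies $\varphi$ by Lemma 3.1.

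For (1), let $\chi_2$ state $\chi'\wedge\rho$ and that no reachable edge has type $1$. By (F1) and Proposition 3.1, $\varphi$ has value less than $1$ on $T'$ iff it fails in all models of $\chi_2$. Apply Theorem 6.1.

For (2), note that $\varphi$ has value $0$ iff it fails in $N^-$. The structure $N^-$ arises from $N^+$ by exchanging the types $1$ and $2$, and replacing $a,\bar a$ by $\neg\bar a,\neg a$. Make the same exchange in $\chi_2$ and apply Theorem 6.1. ∎

**Remark 1.** This is where intermediate degrees are needed. The structure $\hat K$ may contain edges of type $2$, which are transitions of degree $\frac12$. For Boolean models, $\chi_1$ would have to say that every edge has type $12$, and no plain formula says this.

**Theorem 7.1.** *Let $\mathcal K$ be the class of finite GPKSs or the class of finite PKSs. Given a fixpoint formula $F$, it is decidable whether some GPoCTL formula has the same value as $F$ at every state of every structure in $\mathcal K$. If so, such a formula can be computed.*

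*Proof.* By Proposition 3.2 we may work in $\mathcal K_3$. The sets where $F=1$ and where $F=0$ are regular, being defined by $F^c$ and $(\neg F)^c$. So are their complements. Using Proposition 7.1, decide whether there are GPoCTL formulae as follows:

- $\Phi_1$, with value $1$ exactly where $F=1$;
- $\Phi_0$, with value $0$ exactly where $F=0$ (look for its negation);
- $\Phi_*$, with value $1$ where $F=1$ and value $0$ where $F=0$.

A formula equivalent to $F$ would serve as all three. Conversely, suppose that all three exist, and put
$$\Phi=(\Phi_1\wedge\Phi_*)\vee\big(\Phi_0\wedge(\Phi_1\vee\neg\Phi_0)\big).$$
Where $F=1$, the first disjunct is $1$. Where $F=0$, both disjuncts are $0$. Where $F=\frac12$, we have $\Phi_1\le\frac12\le\Phi_0$. Hence $\Phi=\frac12$ there, unless $\Phi_1=0$ and $\Phi_0=1$.

Suppose this exception occurs at a state $s$ of $N$. Change every degree $\frac12$ to $1$, obtaining a two-valued $N'\in\mathcal K_3$. By Lemma 3.1, applied to formulae and to their negations, the values $0$ and $1$ persist from $N$ to $N'$. Thus $\Phi_1=0$ and $\Phi_0=1$ at $s$ in $N'$, so $F$ is neither $1$ nor $0$ there. This is impossible in a two-valued structure. ∎

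We can now decide the converse of the translation in [1] for one-sided thresholds.

**Theorem 7.2.** *Let $\Psi$ be a PoCTL formula, and let $J\subseteq[0,1]$ be an interval with rational bounds that contains exactly one of $0$ and $1$. It is decidable whether some GPoCTL formula $\Phi$ satisfies $\Phi_J\equiv\Psi$ on all finite PKSs. If so, such a formula can be computed.*

*Proof.* Negating $\Phi$ reflects $J$ about $\frac12$, and negating $\Psi$ complements $J$. We may therefore assume that $1\in J\subseteq(\frac12,1]$.

On a finite PKS, a possibility is at least $u>0$ iff some path of the event uses only transitions of degree at least $u$. The same holds for strict bounds. Hence $\Psi$ translates into a μ-formula about finitely many relations $\{P\ge u\}$ and $\{P>u\}$. On three-valued PKSs, each nontrivial relation of this kind is the set of 1-edges or the set of 2-edges of $N^+$. So $\Psi$ defines a regular set $T$.

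Apply Proposition 7.1(1) to $T$ and its complement. If it finds no formula, the answer is negative.

Otherwise, let $\Phi$ be the formula found. Any solution $\Phi'$ also has value $1$ exactly on $T$. By Propositions 3.1 and 3.2, the cuts $\Phi'_J$ and $\Phi_J$ then agree on all finite PKSs. It therefore suffices to test whether $\Phi_J\equiv\Psi$.

Both sides are μ-formulae about finitely many threshold relations. Partition $(0,1]$ at their bounds, with $\{1\}$ as a separate cell, and use one edge type for each cell. Normality says that every reachable state has an edge of type $\{1\}$. Parallel edges can be merged by keeping the largest degree. The test is now decidable by (F1). ∎

## 8. An illustrative example

The following example adapts Bojańczyk's separation of CTL from its universal fragment [8]. Let $AP=\{a\}$. In this section, paths use only transitions of positive degree. A *repetition* is a transition between two states with the same label.

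Let $E$ be the set of paths on which the number of repetitions is not exactly one. Let $f(s)$ be the possibility of $E$ at $s$, that is, the largest weight of a path in $E$ from $s$. With $\ell$ ranging over $a$ and $\neg a$, put
$$\Theta=Po\Big(\lozenge\bigvee_\ell\big(\ell\wedge Po(\bigcirc\ell)\big)\Big),$$
$$\Xi=\bigvee_\ell\Big(\ell\wedge Ne\big(\bigcirc((\ell\wedge\neg\Theta)\vee(\neg\ell\wedge\Theta))\big)\Big),$$
$$\Phi=\Theta\wedge\neg Po(\square\Theta)\wedge Ne\big(\square(\neg\Theta\vee\Xi)\big).$$

**Proposition 8.1.** *On finite PKSs:*

1. *$f(s)=0$ iff $\|\Phi\|(s)=1$;*
2. *for each interval $J$ with rational bounds, "$f(s)\in J$" is expressible in PoCTL;*
3. *no GPoCTL formula has value $1$ exactly where $f=1$.*

*Proof.* (1) The value of $\Theta$ at a state is $0$ iff no path from it has a repetition. By normality, the value is $1$ if every path from it has one.

Suppose that $f(s)=0$. Then $\Theta=1$ at states reached from $s$ without a repetition, and $\Theta=0$ at states reached with one. Every path reaches a state of the second kind. So all three conjuncts of $\Phi$ have value $1$.

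Conversely, suppose that $\|\Phi\|(s)=1$. By the first and third conjuncts, $\Theta=1$ along any path up to its first repetition, and $\Theta=0$ just after it. So there is no second repetition. The second conjunct excludes paths without repetitions.

(2) By (1), on two-valued PKSs, $\neg\Phi$ is a CTL formula stating that some path lies in $E$. Apply this to the transitions of degree at least $u$, where $0<u\le1$. Expanding $Ne$ and replacing each $Po$ by $Po_{[u,1]}$ turns $\neg\Phi$ into a PoCTL formula for $f\ge u$. Strict bounds are treated in the same way, and Boolean combinations give all intervals.

(3) Let $\varphi$ be a split formula of temporal depth $d$. Consider the PKS $N$ with states $c_0,c_1,t_0,\dots,t_{2d}$, where $a$ holds at the states of even index. Give degree $1$ to the transitions
$$c_0\to c_1,\qquad c_1\to c_0,\qquad t_n\to t_{n-1}\ (n\ge1),\qquad t_n\to c_{n\bmod2},$$
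and degree $\frac12$ to all other pairs. Then $f(c_0)=1$. Every path of weight $1$ from $t_{2d}$ has exactly one repetition, so $f(t_{2d})<1$.

We show by induction that, in $N^+$, a split formula of depth at most $e$ that is true at $c_{n\bmod2}$ is true at $t_n$ whenever $2e\le n\le 2d$. Atoms and Boolean connectives are immediate.

- All pairs of states are joined by 2-edges. So a formula beginning with $\mathsf{AR}$ or $\mathsf{AF}$ has the same truth value everywhere.
- If $\mathsf{EG}(\psi)$ holds on the cycle, then $\psi$ holds at both $c_0$ and $c_1$, and $t_n$ can enter the cycle at once.
- If an $\mathsf{EU}$-formula holds on the cycle, it has a witness of length at most two. By induction, this witness can be copied along $t_nt_{n-1}t_{n-2}$.

Thus, if $\varphi$ has value $1$ at $c_0$, it has value $1$ at $t_{2d}$. ∎

For $J=[1,1]$, Theorem 7.2 therefore answers positively for "$f=0$" and negatively for "$f=1$". In the positive case, $\Phi$ uses a single fully possible path, nested under a necessity operator, to establish a property of all paths. The edges of type $12$ in our games account for this interaction between the two measures.

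## 9. Conclusion

We have shown that, over finite structures, one can decide which possibilistic fixpoint formulae are definable in GPoCTL, and which PoCTL formulae are its cuts at a given one-sided rational threshold. Both results follow from a separation theorem for CTL in which the existential and universal quantifiers range over different relations.

We have not optimized the procedure, and its exact complexity remains open. So do the corresponding questions for two-sided intervals and for cuts over infinite structures, where suprema need not be attained.
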